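\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{booktabs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\Ln}{\mathrm{L}^{\natural}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kb}{\overline{\mathcal{K}}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\one}{\boldsymbol{1}}

\begin{document}

\title{Online $\Ln$-Convex Minimization on Every Domain with Polylogarithmically Many Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Online $\Ln$-Convex Minimization with Few Evaluations}
\institute{}
\maketitle

\begin{abstract}
In online $\Ln$-convex minimization, a player repeatedly chooses an integer vector subject to difference constraints and pays a discrete convex cost. The known subgradient algorithm for the full information setting evaluates each cost function at $d+1$ points, where $d$ is the dimension. We show that polylogarithmically many evaluations are enough, whatever the constraints are. On every $\Ln$-convex set of width $N$, for costs with range $M$, we give a polynomial time algorithm that evaluates each cost function at $O(\log^2(dNT))$ feasible points and has expected regret $\Ot(M\sqrt{dT})$ over $T$ rounds. Up to logarithmic factors, this is the best worst-case bound even with unlimited evaluations. On general domains, a subgradient cannot be estimated from few evaluations with small Euclidean variance. We estimate it instead in a transportation norm defined by the slacks of the constraints. As applications, we minimize submodular functions on arbitrary distributive lattices to additive error $\varepsilon$ with $\Ot(dM^2/\varepsilon^2)$ evaluations, and we improve the bound for $L$-Lipschitz continuous submodular functions of $r$ variables from $\Ot(rL^6/\varepsilon^6)$ to $\Ot(rL^3/\varepsilon^3)$.
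\end{abstract}

\section{Introduction}

Many repeated decisions in operations research are integer vectors, such as staffing levels or stock levels, and their costs are nonlinear and change over time. Yokoyama, Ito, Matsuoka, Kimura and Yokoo~\cite{YIMKY} proposed online $\Ln$-convex minimization as a model for such decisions. It extends online submodular minimization~\cite{HK} in two ways: a coordinate may take many values, and the coordinates may be tied together by constraints $z_i-z_j\le\gamma_{ij}$. The second extension is what allows the model to cover precedence constraints, multi-label problems and multimodular costs.

They study two kinds of feedback. In the bandit setting the player sees one value of each cost function. In the full information setting their algorithm reads $d+1$ values and computes a subgradient. In applications such as queueing, each value may require a simulation, and infeasible decisions may have no cost at all. We therefore ask how many values, all at feasible points, are needed for the full information rate.

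The constraints are a serious obstacle. Consider the domain
\begin{equation}\label{eq:chain}
\{z\in\{0,1\}^d\mid z_1\ge z_2\ge\dots\ge z_d\},
\end{equation}
on which every function is $\Ln$-convex. The parity of $\sum_iz_i$ has range $1$, but its convex extension has gradient $(1,-1,1,\dots)$, of Euclidean norm $\sqrt d$. The indicator function of one point has a short gradient, but $k$ evaluations notice a randomly placed point with probability at most $k/(d+1)$. Thus subgradients can be long, and even short ones cannot be estimated from few values with small Euclidean variance. Nevertheless, we show that polylogarithmically many values per round suffice on every domain.

\subsection{Contributions}

Let $N$ be the largest width of the domain in a coordinate, $M$ a bound on $\max f_t-\min f_t$ for the costs $f_t$, and $T$ the horizon. If the costs have $l_\infty$-Lipschitz constant $\hat L$, one can take $M=\hat LN$. The notation $\Ot$ hides powers of $\log(dNT)$. Our results are the following.
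\begin{itemize}
\item We estimate a subgradient of any $\Ln$-convex function from $O(\log^2(dNT))$ feasible evaluations, with no preprocessing. The estimator has negligible bias, and its size is $\Ot(M)$ in the dual local norm of any self-concordant barrier of the domain (Theorem~\ref{thm:est}).
\item On every bounded $\Ln$-convex set, we obtain a polynomial time algorithm with that many evaluations per round and
\[
\Ex[R_T]=\Ot(M\sqrt{dT})
\]
(Theorem~\ref{thm:main}). No Lipschitz condition is needed.
\item On boxes, the lower bound of~\cite{YIMKY} shows that this rate is optimal up to logarithmic factors even with full information. We show that it is also optimal up to such factors on every product of equally long chains, among algorithms with polylogarithmically many evaluations per round (Theorem~\ref{thm:lower}).
\item We derive evaluation bounds that are nearly linear in the dimension for stochastic and offline minimization (Section~\ref{sec:app}).
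\end{itemize}
Table~\ref{tab:compare} compares the regret bounds.

\begin{table}[htb]
\caption{Regret and number of evaluations per round}
\label{tab:compare}
\centering
\begin{tabular}{llll}
\toprule
Reference & Domain & Evaluations & Regret\\
\midrule
Hazan and Kale~\cite{HK} & $\{0,1\}^d$ & $d+1$ & $O(M\sqrt{dT})$\\
Yokoyama et al.~\cite{YIMKY} & box (see below) & $d+1$ & $O(\hat LN\sqrt{dT})$\\
Yokoyama et al.~\cite{YIMKY} & any & $1$ & $O(MdNT^{2/3})$\\
Bakhtiari et al.~\cite{BJLR} & any & $1$ & $\Ot(Md^{3/2}\sqrt T)$\\
This paper & any & $O(\log^2(dNT))$ & $\Ot(M\sqrt{dT})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

The full information bound of~\cite{YIMKY} is stated for all domains. Its proof uses the estimate $\|g\|_1=O(\hat L)$ for subgradients, quoted from~\cite{ZZL}. This estimate holds on boxes, but the parity function on~\eqref{eq:chain} shows that it fails in general. For this reason Table~\ref{tab:compare} lists the bound for boxes. Theorem~\ref{thm:main} gives it on all domains, up to logarithmic factors.

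Through the convex extension, algorithms for bandit convex optimization apply to our problem. The best bound obtained in this way is that of Bakhtiari et al.~\cite{BJLR}. To our knowledge, no better dependence on $d$ at the rate $\sqrt T$ was known on general domains with polylogarithmically many evaluations. On the cube, Ito~\cite{Ito} studied stochastic submodular minimization with a constant number $k\ge2$ of evaluations per sample, and proved that the optimal error is $\Theta(Md/\sqrt T)$. Farzin et al.~\cite{FBS} use two-point estimates on the cube to bound dynamic regret.

For a single submodular function on the cube, Chakrabarty et al.~\cite{CLSW} and Axelrod et al.~\cite{ALS} sample subgradients at a small amortized cost. They reuse earlier evaluations of the same function, which is not possible when the function changes in every round. We use their idea of sampling a difference of two greedy vectors by binary search.

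We borrow three further tools. Isolating a large coordinate by subsampling is standard in $l_1$-sampling from data streams~\cite{MW}. Our decomposition of a vector by partitions of unity follows the $l_1$-oblivious routing of Rozho\v{n} et al.~\cite{RGHZL} and uses ball growing~\cite{AP}. The online algorithm is that of Abernethy et al.~\cite{AHR}. The main new step is in Section~\ref{sec:lip}, where we estimate inner products of a subgradient with Lipschitz functions without leaving the domain.

\section{Preliminaries and Problem Statement}

We write $[d]=\{1,\dots,d\}$, $[d]_0=[d]\cup\{0\}$, $a^+=\max(a,0)$ and $a^-=\max(-a,0)$. For a vector $g$ and an index set $S$, let $g(S)=\sum_{i\in S}g_i$. The unit vectors are $e_i$. In $\mathbb R^d$ we use the conventions $e_0=0$ and $x_0=0$.

\subsection{Online $\Ln$-Convex Minimization with Few Evaluations}

A bounded $\Ln$-convex set has the form
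\[
\K=\{z\in\mathbb Z^d\mid z_i-z_j\le\gamma_{ij}\ \text{ for all distinct } i,j\in[d]_0\}
\]
with integers $\gamma_{ij}$, and the same inequalities describe its convex hull $\Kb$~\cite{Murota}. As in~\cite{YIMKY}, the inequalities are given and $\Kb$ is full-dimensional, which can be arranged by eliminating variables. Put $N=\max_{i\in[d]}(\gamma_{i0}+\gamma_{0i})$. The \emph{slacks} of $x\in\Kb$ are $s_{ij}(x)=\gamma_{ij}-x_i+x_j$.

\begin{definition}
A function $f\colon\K\to\mathbb R$ is $\Ln$-convex if, for all $z,z'\in\K$,
\[
f(z)+f(z')\ge f(\lceil (z+z')/2\rceil)+f(\lfloor (z+z')/2\rfloor).
\]
\end{definition}
An equivalent condition~\cite{FM,Murota} is that
\begin{equation}\label{eq:lift}
\tilde f(y_0,y_1,\dots,y_d)=f(y_1-y_0,\dots,y_d-y_0)
\end{equation}
is submodular on the lattice $\widetilde\K=\{y\in\mathbb Z^{[d]_0}\mid y_i-y_j\le\gamma_{ij}\text{ for all }i\ne j\}$.

A function has \emph{range at most $M$} if any two of its values differ by at most $M$. An adversary fixes $\Ln$-convex functions $f_1,\dots,f_T$ on $\K$ of range at most $M$, where $T\ge2$ and $M$ are known. In round $t$ the player first chooses $z_t\in\K$. It then evaluates $f_t$ at a limited number of points of $\K$, chosen one after another, and it receives no other information. The regret is
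\[
R_T=\sum_{t=1}^Tf_t(z_t)-\min_{z\in\K}\sum_{t=1}^Tf_t(z).
\]
Throughout the paper, $\lambda=\lceil\log_2(2dNT)\rceil$ and $\zeta=4^{-\lambda}$.

\subsection{Convex Extension and Subgradients}\label{sec:ext}

Let $x$ be an interior point of $\Kb$. Order $[d]_0$ by nonincreasing fractional part $x_i-\lfloor x_i\rfloor$, with $0$ last. Starting from $\lfloor x\rfloor\in\widetilde\K$, increase the coordinates by one in this order. All points on the way lie in $\widetilde\K$, because $\lfloor x_i\rfloor-\lfloor x_j\rfloor=\gamma_{ij}$ and $s_{ij}(x)>0$ force $j$ to precede $i$. Let $g_i$ be the change of $\tilde f$ when coordinate $i$ is increased, and put $g=\sum_{i\in[d]_0}g_ie_i\in\mathbb R^d$.

The convex extension $\hat f$ of $f$ satisfies $\hat f(x)=\Ex[f(\lfloor x+\tau\one\rfloor)]$ for $\tau$ uniform on $[0,1)$, and $g$ is a subgradient of $\hat f$ at $x$~\cite{Murota,YIMKY}. We call $g$ the \emph{chain subgradient}.

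\subsection{Self-Concordant Barriers}

Let $\Phi$ be a $\nu$-self-concordant barrier of $\Kb$, with minimizer $x_1$, and let $\|a\|_x^*=(a^\top\nabla^2\Phi(x)^{-1}a)^{1/2}$. Since $\Kb$ has $O(d^2)$ facets, the barrier of Lee and Sidford~\cite{LS} has $\nu=d\log^{O(1)}(2d)$ and can be computed in polynomial time. We use two standard facts~\cite{NN}. The Dikin ellipsoid at $x$ lies in $\Kb$, so
\begin{equation}\label{eq:dikin}
\|e_i-e_j\|_x^*\le s_{ij}(x).
\end{equation}
Moreover, $\Phi((1-1/T)z+x_1/T)-\Phi(x_1)\le\nu\ln T$ for all $z\in\Kb$.

\begin{lemma}[\cite{AHR}]\label{lem:ftrl}
Let $x_{t+1}$ minimize $\eta\sum_{s\le t}\langle\hat g_s,x\rangle+\Phi(x)$, and suppose that $\eta\|\hat g_t\|^*_{x_t}\le1/4$ for all $t$. Then every interior point $u$ of $\Kb$ satisfies
\[
\sum_{t=1}^T\langle\hat g_t,x_t-u\rangle\le2\eta\sum_{t=1}^T(\|\hat g_t\|_{x_t}^*)^2+\frac{\Phi(u)-\Phi(x_1)}{\eta}.
\]
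\end{lemma}

\subsection{Sampling from Signed Measures}

We regard a vector as a signed measure on its index set. The measures below depend on the unknown function.

\begin{definition}
A finite signed measure $\mu$ is \emph{$\Lambda$-samplable} if a randomized procedure, always making $O(\lambda^2)$ evaluations, returns a point $\omega$ and a weight $w\in[-\Lambda,\Lambda]$ such that
\[
\Bigl|\Ex[w\varphi(\omega)]-\int\varphi\,d\mu\Bigr|\le\zeta\Lambda
\quad\text{for every measurable $\varphi$ with $|\varphi|\le1$.}
\]
\end{definition}
To \emph{discard} a sample is to set its weight to zero. We use three rules.
\begin{itemize}
\item \emph{Sums.} If $\mu_i$ is $\Lambda_i$-samplable, then $\sum_ia_i\mu_i$ is $(\sum_i|a_i|\Lambda_i)$-samplable for known coefficients $a_i$. Choose one $i$ with probability proportional to $|a_i|\Lambda_i$, and rescale the weight.
\item \emph{Averages.} An average of $\Lambda$-samplable measures over a known distribution is $\Lambda$-samplable.
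\item \emph{Processing.} After drawing $(\omega,w)$, we may use $O(\lambda)$ more evaluations to move $\omega$ at random and to multiply $w$ by a factor in $[-1,1]$, by a rule that depends only on $\omega$ and the unknown function. The image of $\mu$ under this operation is $\Lambda$-samplable.
\end{itemize}
Sums and averages run only one of their procedures, and processing is applied a bounded number of times in succession. Hence the number of evaluations remains $O(\lambda^2)$.

\section{Estimating a Subgradient}

In Sections~\ref{sec:blocks} and~\ref{sec:lip}, $(E,\prec)$ is a poset with $\log|E|=O(\lambda)$. An \emph{ideal} is a downward closed subset of $E$. The function $F$ is defined on the ideals, is submodular and has range at most $M$. We write $F(Q\mid B)=F(B\cup Q)-F(B)$. When elements are added to an ideal one at a time in an order $\pi$ that produces only ideals, the \emph{greedy vector} $G^\pi$ records the change of $F$ caused by each element.

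We first treat parts of the poset that have no relations between them. We then reduce Lipschitz test functions on a general poset to this case. Finally we assemble the chain subgradient from such test functions.

\subsection{Independent Blocks}\label{sec:blocks}

Let $B$ be an ideal. Disjoint sets $Q_1,\dots,Q_r\subseteq E\setminus B$ are \emph{independent blocks over $B$} if each $B\cup Q_k$ is an ideal. Each block comes with a linear order extending $\prec$. The union of $B$ with any prefixes of the blocks is then an ideal. A \emph{shuffle} is an order of $\bigcup_kQ_k$ that preserves the order within each block. Its greedy vector is taken starting from $B$.

\begin{lemma}\label{lem:two}
Let $Q,Q'$ be independent blocks over $B$. There is a nonnegative measure $\mu$ on $Q\times Q'$, of total mass $F(Q\mid B)-F(Q\mid B\cup Q')\le2M$, such that every shuffle $\pi$ satisfies
\begin{equation}\label{eq:two}
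G^{\pi_0}-G^\pi=\sum_{(a,b):\ b\text{ precedes }a\text{ in }\pi}\mu(a,b)\,(e_a-e_b),
\end{equation}
where $\pi_0$ puts $Q$ before $Q'$. If $\mu\ne0$, a pair can be drawn with probability proportional to $\mu$ using $O(\lambda)$ evaluations. In particular, $G^{\pi_0}-G^\pi$ is $4M$-samplable.
\end{lemma}
\begin{proof}
Identify the elements of each block with their positions. Let $H(a,b)$ be the value of $F$ on the union of $B$, the first $a$ elements of $Q$ and the first $b$ elements of $Q'$. Put
\[
\mu(a,b)=H(a,b-1)+H(a-1,b)-H(a-1,b-1)-H(a,b)\ge0.
\]
Summing along a row or a column gives~\eqref{eq:two} coordinate by coordinate. The mass of a rectangle telescopes to four values of $H$. This gives the total mass, and it lets us sample by repeatedly halving a rectangle. For the last claim, draw $(a,b)$, discard it unless $b$ precedes $a$, and return $a$ or $b$ with equal probability. The weight is plus or minus twice the total mass, respectively.\qed
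\end{proof}

Lemma~\ref{lem:two} handles differences of greedy vectors. We also need a reference vector that can be sampled directly.

\begin{lemma}\label{lem:cube}
Let $r=2^m\ge4$ with $m=O(\lambda)$, and let $h\colon2^{[r]}\to\mathbb R$ be submodular with range at most $M$. For a uniformly random order $\sigma$ of $[r]$, let $u^\sigma$ be the greedy vector of $h$ and let $I^\sigma$ be the middle half of the order. Then the vector with entries $\Ex_\sigma[u^\sigma_k\one\{k\in I^\sigma\}]$ is $O(M\lambda^3)$-samplable.
\end{lemma}
\begin{proof}
Let $S_j$ be the set of the first $j$ elements of $\sigma$. Put $X=S_{r/4}$ and $Z=S_{3r/4}$, so that $I^\sigma=Z\setminus X$. For $k\in I^\sigma$ let
\[
b_k=\max\{|h(k\mid X)|,\ |h(k\mid Z\setminus k)|\}\le h(k\mid X)^++h(k\mid Z\setminus k)^-.
\]
By submodularity, $|h(k\mid S)|\le b_k$ whenever $X\subseteq S\subseteq Z\setminus k$. In particular $|u_k^\sigma|\le b_k$.

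\emph{The sum of the $b_k$ is small.} Since $u^\sigma(S)\le h(S)-h(\emptyset)$ for all $S$, the positive entries of $u^\sigma$ sum to at most $M$. The numbers $a_j=\sum_{k\notin S_j}h(k\mid S_j)^+$ are nonincreasing in $j$. Given the first $j$ elements, $\xi_j=h(\sigma(j+1)\mid S_j)^+\in[0,M]$ has mean at least $a_j/r$. As $\exp(-y)\le1-y/2$ on $[0,1]$, the process
\[
\exp\sum_{i<j}\Bigl(\frac{a_i}{2rM}-\frac{\xi_i}M\Bigr)
\]
is a supermartingale. Taking $j=r/4$ gives $\Ex[\exp(a_{r/4}/(8M))]\le\exp(1)$. The same argument for $S\mapsto h([r]\setminus S)$ and the reversed order bounds $\sum_{k\in Z}h(k\mid Z\setminus k)^-$, and also shows that $\|u^\sigma\|_1\le2M$. By Markov's inequality,
\[
\Pr[b(I^\sigma)>\Lambda_0]\le\zeta/4,\qquad\text{where }\Lambda_0=16M(2\lambda+5).
\]

\emph{Finding an element.} For $I\subseteq I^\sigma$ let
\[
\beta(I)=\max\{|h(X\cup I)-h(X)|,\ |h(Z)-h(Z\setminus I)|\}.
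\]
Adding or removing $k$ first shows that $b_k-b(I\setminus k)\le\beta(I)\le b(I)$ for $k\in I$. Place $I^\sigma$ uniformly at random on the leaves of a complete binary tree of depth $m-1$, and identify each node with its set of leaves. A \emph{descent} moves repeatedly to the child with larger $\beta$, going left on ties. By the two inequalities, a descent from a node $I\ni k$ ends at $k$ if $b(I\setminus k)<b_k$.

Let $\ell(k)$ be the least $\ell\le m-1$ with $2^\ell b_k\ge2\Lambda_0$, or $m-1$ if there is none. Then $2^{\ell(k)}b_k\le4\Lambda_0$. Say that the tree \emph{finds} $k$ if the descent from the node $I\ni k$ of depth $\ell(k)$ ends at $k$. If $b(I^\sigma)\le\Lambda_0$, this has probability at least $1/2$: either $I=\{k\}$, or the mean of $b(I\setminus k)$ is at most $2^{-\ell(k)}\Lambda_0\le b_k/2$.

\emph{The procedure.} Draw $\sigma$ and $s=2\lambda+2$ independent trees. Choose a tree, a depth $\ell\in\{0,\dots,m-1\}$ and a node of that depth uniformly, and descend to a leaf $k$. If $\ell=\ell(k)$ and the chosen tree is the first one that finds $k$, return $k$ with weight $sm2^\ell u^\sigma_k$. Otherwise discard the sample. This takes $O(sm)$ evaluations, and the weight is at most $4sm\Lambda_0=O(M\lambda^3)$ in absolute value.

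Given $\sigma$ and the trees, the expected weight placed on $k$ is exactly $u_k^\sigma$ if some tree finds $k$, and zero otherwise. The total error is thus at most $2M(\zeta/4+2^{-s})=\zeta M$.\qed
\end{proof}

\begin{lemma}\label{lem:blocks}
Let $Q_1,\dots,Q_r$ be independent blocks over $B$, let $P_k$ be a prefix of $Q_k$, and let $\pi$ be a shuffle. Then the vector $(G^\pi(P_k))_k$ is $O(M\lambda^3)$-samplable.
\end{lemma}
\begin{proof}
By deleting or adding empty blocks, assume that $r=2^m\ge4$ with $m=O(\lambda)$. Radix sort takes any shuffle to the order $Q_1,\dots,Q_r$ in $m$ steps. Each step stably moves the blocks whose index has a zero in a given bit ahead of the others. These two unions of blocks are independent over $B$, so Lemma~\ref{lem:two} applies to the step. Hence the difference of the greedy vectors of any two shuffles is $8mM$-samplable.

Let $h(S)=F(B\cup\bigcup_{k\in S}P_k)$, and use the notation of Lemma~\ref{lem:cube}. Let $\pi_\sigma$ be the shuffle that lists $P_{\sigma(1)},\dots,P_{\sigma(r)}$ and then the remainders of the blocks. Then $G^{\pi_\sigma}(P_k)=u_k^\sigma$. Since $\Pr[k\in I^\sigma]=1/2$,
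\[
G^\pi(P_k)=2\Ex_\sigma\bigl[(G^\pi-G^{\pi_\sigma})(P_k)\one\{k\in I^\sigma\}\bigr]+2\Ex_\sigma\bigl[u_k^\sigma\one\{k\in I^\sigma\}\bigr].
\]
The first term is $16mM$-samplable by processing and averaging. Lemma~\ref{lem:cube} covers the second.\qed
\end{proof}

\subsection{Lipschitz Test Functions}\label{sec:lip}

Let $n\ge2$ be a power of two with $\log n=O(\lambda)$. Give the elements $a\in E$ distinct \emph{times} $p_a\in\{0,\dots,n-1\}$, with $p_a<p_b$ whenever $a\prec b$. Let $G$ be the greedy vector of the order by time, starting from $\emptyset$. Call $v\colon E\to[0,n]$ \emph{admissible} if
\[
|v_a-v_b|\le p_b-p_a\qquad\text{whenever }a\prec b.
\]
Fix an admissible $v$. For every real $\theta$, the following sets are ideals:
\[
A_\theta=\{a\mid p_a<\theta\},\quad U_\theta=\{a\mid p_a-v_a<\theta\},\quad W_\theta=\{a\mid p_a+v_a<\theta\}.
\]
If $a$ is drawn at the point $(p_a,v_a)$, they are half-planes bounded by a vertical line and by lines of slope $1$ and $-1$.

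A \emph{strip} is a dyadic interval $J=[\alpha,\beta)\subseteq[0,n)$ of length at least one. The strips form a binary tree with root $[0,n)$. We denote the left and right children of an internal strip $J$ by $J'$ and $J''$. Put $E_J=A_\beta\setminus A_\alpha$ and, for an ideal $S$,
\[
F_J(S)=F(S\cap E_J\mid A_\alpha).
\]
Each $F_J$ is submodular. The sets $S\cap E_{J''}$ and $E_{J'}\setminus S$, ordered by time, are independent blocks over $A_\alpha\cup(S\cap E_{J'})$. Their measure in Lemma~\ref{lem:two} has total mass
\begin{equation}\label{eq:super}
F_J(S)-F_{J'}(S)-F_{J''}(S)\ge0.
\end{equation}
For $S=U_\theta$, we denote this measure by $\mu_{J,\theta}$ and its total mass by $c_J(\theta)$.

Lemma~\ref{lem:test} will show that these measures account exactly for the difference between $G$ and a greedy vector of independent blocks. The main task is thus to sample $(J,\theta)$ with density $c_J(\theta)$, although the mass may be hidden in a few thin strips. We guide a search down the tree by the potential
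\[
D_J(\theta)=F_J(U_\theta)+F_J(W_{2\beta-\theta})-F_J(E).
\]
The potential is nonnegative and superadditive only up to errors. The next lemma shows that the errors can themselves be sampled. Densities on pairs $(J,\theta)$ are taken with respect to counting measure in $J$ and Lebesgue measure in $\theta\in(-n,n)$.

\begin{lemma}\label{lem:potential}
For internal strips $J$ there are numbers $\epsilon_J(\theta)\ge0$, each computable from $O(1)$ evaluations, such that
\begin{equation}\label{eq:potential}
D_{J'}(\theta)^++D_{J''}(\theta)^++c_J(\theta)\le D_J(\theta)^++\epsilon_J(\theta)
\end{equation}
and the measure with density $\epsilon_J(\theta)$ is $O(nM\lambda^4)$-samplable.
\end{lemma}
\begin{proof}
For a strip $J=[\alpha,\beta)$ of length $\delta$, define
\[
a_J(\theta)=F_J(U_\theta\cap W_{2\beta-\theta}),\qquad
b_J(\theta)=F_J(W_{2\beta-\theta+2\delta})-F_J(W_{2\beta-\theta}).
\]
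An element of $E_J\setminus U_\theta$ has $p+v\le2p-\theta<2\beta-\theta$. So $U_\theta\cup W_{2\beta-\theta}$ contains $E_J$, and submodularity gives $D_J\ge a_J$. In particular $D_J^+\le D_J+a_J^-$.

If $J$ is internal, then $J''$ ends at $\beta$ and $J'$ ends at $\beta-\delta/2$. Apply~\eqref{eq:super} to $W_{2\beta-\theta}$, and use $F_J(E)=F_{J'}(E)+F_{J''}(E)$. This gives $D_J-D_{J'}-D_{J''}\ge c_J+b_{J'}$. Therefore
\begin{equation}\label{eq:raw}
D_{J'}^++D_{J''}^++c_J\le D_J^++a_{J'}^-+a_{J''}^-+b_{J'}^-.
\end{equation}
We now bound $a_J$ and $b_J$ from below, for any strip $J$, by quantities covered by Lemma~\ref{lem:blocks}. Let $\theta$ run through a fixed residue class $\theta_0+4\delta\mathbb Z$. Only finitely many of the blocks below are nonempty.

For $a_J$, use the triangles
\[
X_\theta=E_J\cap U_\theta\cap W_{2\beta-\theta}
=\{a\in E_J\mid |\theta-(\beta-v_a)|<\beta-p_a\}.
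\]
They are disjoint, since $\beta-p_a\le\delta$. So they are independent blocks over $A_\alpha$. By submodularity,
\[
a_J(\theta)\ge\tilde a_J(\theta):=F\Bigl(X_\theta\Bigm|A_\alpha\cup\bigcup_{j\ge1}X_{\theta+4\delta j}\Bigr).
\]

For $b_J$, use the trapezoids
\[
Z_\theta=E_J\setminus(W_{2\beta-\theta}\cup U_{\theta-4\delta})
=\{a\in E_J\mid2\beta-p_a-v_a\le\theta\le p_a-v_a+4\delta\}.
\]
They are disjoint, since $a\in Z_\theta$ implies $\beta-v_a<\theta<\beta-v_a+4\delta$. Each $A_\beta\setminus Z_\theta$ is an ideal, and intersections of ideals are ideals. So the $Z_\theta$ are independent blocks over $A_\beta\setminus\bigcup_\theta Z_\theta$. Let
\[
P_\theta=E_J\cap(W_{2\beta-\theta+2\delta}\setminus W_{2\beta-\theta}).
\]
An element of $P_\theta$ has $p-v>2p-2\beta+\theta-2\delta\ge\theta-4\delta$. Hence $P_\theta=Z_\theta\cap W_{2\beta-\theta+2\delta}$, and we may order $Z_\theta$ so that $P_\theta$ is a prefix. For $j\ge0$ the set $Z_{\theta-4\delta j}$ is disjoint from $W_{2\beta-\theta}$. Thus the ideal $A_\beta\setminus\bigcup_{j\ge0}Z_{\theta-4\delta j}$ contains $A_\alpha\cup(E_J\cap W_{2\beta-\theta})$, and it is disjoint from $P_\theta$. By submodularity,
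\[
b_J(\theta)\ge\tilde b_J(\theta):=F\Bigl(P_\theta\Bigm|A_\beta\setminus\bigcup_{j\ge0}Z_{\theta-4\delta j}\Bigr).
\]

Set $\epsilon_J=\tilde a_{J'}^-+\tilde a_{J''}^-+\tilde b_{J'}^-$. Then~\eqref{eq:raw} implies~\eqref{eq:potential}.

On each residue class, $\tilde a_J$ and $\tilde b_J$ are vectors of the form in Lemma~\ref{lem:blocks}, for the shuffle that lists whole blocks by decreasing $\theta$. Each entry costs two evaluations. We can therefore pass to the negative parts by multiplying the weight by $-1$ or $0$. Averaging over $\theta_0\in[0,4\delta)$ and discarding $\theta\notin(-n,n)$ shows that the densities $\tilde a_J^-$ and $\tilde b_J^-$ are $O(\delta M\lambda^3)$-samplable. The lengths of all strips sum to $O(n\lambda)$, and the rule for sums completes the proof.\qed
\end{proof}

\begin{lemma}\label{lem:descent}
The measure with density $c_J(\theta)$ is $O(nM\lambda^4)$-samplable.
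\end{lemma}
\begin{proof}
Consider the measure on internal strips with density $\epsilon_J(\theta)$, plus $D_J(\theta)^+$ when $J$ is the root. Since $|D_J|\le3M$, the root term is $6nM$-samplable by choosing $\theta$ uniformly. By Lemma~\ref{lem:potential}, the whole measure is $O(nM\lambda^4)$-samplable.

From a sample $(J,\theta)$, start a random walk with $\theta$ fixed. At an internal strip $J$, put $m_J=D_J^++\epsilon_J$. Move to $J'$, move to $J''$, or stop and return $(J,\theta)$, with probabilities
\[
D_{J'}^+/m_J,\qquad D_{J''}^+/m_J,\qquad c_J/m_J.
\]
By~\eqref{eq:potential} these sum to at most one. Discard the sample with the remaining probability, and also when $m_J=0$ or a leaf is reached. The walk uses $O(\lambda)$ evaluations.

When the walk is applied to the starting measure, the density of visits to an internal strip $J$ is $m_J$. This holds at the root. By induction, any other internal $J$ receives $D_J^+$ from its parent and $\epsilon_J$ from the starting measure. The density of stopping at $J$ is therefore $c_J$.\qed
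\end{proof}

\begin{lemma}\label{lem:test}
If $v^1,\dots,v^r$ are admissible and have disjoint supports, then the vector $(\langle G,v^k\rangle)_k$ is $O(nM\lambda^4)$-samplable.
\end{lemma}
\begin{proof}
The function $v=\sum_kv^k=\max_kv^k$ is admissible, and we use the notation above for it. Let $Q_{k,\theta}=\{a\mid p_a-v_a^k<\theta\le p_a\}$. Then
\[
\langle G,v^k\rangle=\int_{-n}^nG(Q_{k,\theta})\,d\theta.
\]
The set $A_\theta\cup Q_{k,\theta}=\{a\mid p_a-v^k_a<\theta\}$ is an ideal. So the $Q_{k,\theta}$ are independent blocks over $A_\theta$, with union $U_\theta\setminus A_\theta$. Let $\pi(\theta)$ be their shuffle by time.

Fix $a\in U_\theta\setminus A_\theta$. For each strip $J=[\alpha,\beta)$ containing $p_a$, consider the marginal value
\[
F\bigl(a\bigm|A_\alpha\cup(U_\theta\cap A_{p_a})\bigr).
\]
It equals $G_a^{\pi(\theta)}$ at the root and $G_a$ at the leaf. It does not change when we pass from $J$ to $J'$. By~\eqref{eq:two}, it decreases by $\mu_{J,\theta}(\{a\}\times E)$ when we pass from $J$ to $J''$. Consequently
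\[
\langle G,v^k\rangle=\int_{-n}^nG^{\pi(\theta)}(Q_{k,\theta})\,d\theta-\sum_J\int_{-n}^n\mu_{J,\theta}(Q_{k,\theta}\times E)\,d\theta.
\]
The first term is $O(nM\lambda^3)$-samplable by Lemma~\ref{lem:blocks}. For the second, sample $(J,\theta)$ by Lemma~\ref{lem:descent} and draw $(a,b)$ from $\mu_{J,\theta}/c_J(\theta)$ by Lemma~\ref{lem:two}. Return the index $k$ with $a\in Q_{k,\theta}$, and discard the sample if there is none.\qed
\end{proof}

\subsection{The Estimator for $\Ln$-Convex Functions}

Let $f$ be $\Ln$-convex on $\K$ with range at most $M$. Let $x$ be an interior point of $\Kb$, and define $(g_i)_{i\in[d]_0}$ as in Section~\ref{sec:ext}. Let $\rho$ be the shortest path metric on $[d]_0$ for the edge lengths
\[
\max\bigl\{1,\ (d+1)\min(s_{ij}(x),s_{ji}(x))\bigr\}.
\]
Let $n$ be the power of two with $2(d+1)N\le n<4(d+1)N$. Distinct points are at distance at least $1$. Also $\rho(i,0)\le n/4$, because $s_{i0}+s_{0i}\le N$.

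The next lemma uses the invariance of $\tilde f$ under adding $\one$. Running through the chain $N$ times multiplies the quantity of interest by $N$ and leaves the range unchanged. This is why $N$ enters our bounds only through its logarithm.

\begin{lemma}\label{lem:unroll}
Let $v^1,\dots,v^r\colon[d]_0\to[0,n]$ be $1$-Lipschitz for $\rho$, with disjoint supports. Then the vector $(\sum_ig_iv_i^k)_k$ is $O(dM\lambda^4)$-samplable by evaluations of $f$ in $\K$.
\end{lemma}
\begin{proof}
Let $E=[d]_0\times\{0,\dots,N-1\}$. The element $(i,l)$ stands for raising coordinate $i$ from $\lfloor x_i\rfloor+l$ to $\lfloor x_i\rfloor+l+1$. Let $\prec$ be generated by the relations $(i,l-1)\prec(i,l)$ and, for $j\ne i$,
\begin{equation}\label{eq:rel}
(j,l')\prec(i,l)\qquad\text{if }l'=l+\lfloor x_i\rfloor-\lfloor x_j\rfloor-\gamma_{ij}\ge0.
\end{equation}
Here $l'\le l$. The number $\phi(i,l)=l+1-(x_i-\lfloor x_i\rfloor)$ increases by $1$ along the first kind of relation and by $s_{ij}(x)>0$ along~\eqref{eq:rel}. So $\prec$ is a partial order. Its ideals correspond to the points $y\in\widetilde\K$ with $\lfloor x\rfloor\le y\le\lfloor x\rfloor+N\one$. Put $F=\tilde f(y)$ on the ideal corresponding to $y$. By~\eqref{eq:lift}, $F$ is submodular with range at most $M$, and each value of $F$ is a value of $f$ in $\K$.

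List $E$ by increasing $l$, and for equal $l$ in the order of Section~\ref{sec:ext}. Along this list $\phi$ is nondecreasing. Let $p_a$ be $\lfloor(d+1)\phi(a)\rfloor$ plus the number of elements before $a$. These times are strictly increasing along the list and less than $n$. Along~\eqref{eq:rel} the time increases by at least $\max\{1,(d+1)s_{ij}(x)\}\ge\rho(i,j)$. Thus $(i,l)\mapsto v_i^k$ is admissible.

Since $\tilde f(y+\one)=\tilde f(y)$, the greedy vector satisfies $G_{(i,l)}=g_i$. Its inner product with this admissible function is $N\sum_ig_iv_i^k$. Apply Lemma~\ref{lem:test} and divide by $N$.\qed
\end{proof}

\begin{theorem}\label{thm:est}
There is a number $\Gamma=O(M\lambda^9)$ with the following property. Given $f$ and $x$ as above, $O(\lambda^2)$ evaluations of $f$ in $\K$ produce a random vector $\hat g$, a multiple of some $e_i-e_j$, such that
\[
\|\hat g\|_x^*\le\Gamma\quad\text{always},\qquad\|\Ex[\hat g]-g\|_1\le\frac{\Gamma}{NT},
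\]
where $g$ is the chain subgradient at $x$.
\end{theorem}
\begin{proof}
For $j=0,\dots,\log_2n$ we construct a partition of unity on $[d]_0$ at scale $\delta=2^j$. It consists of functions $\varphi_C\ge0$ with sum $1$, indexed by clusters $C$ with centers $o_C$. With $q=\lfloor\log_2(d+1)\rfloor+1$, it has three properties:
\begin{enumerate}
\item The clusters form at most $q$ families, and the supports within a family are disjoint.
\item Each $\varphi_C$ is $(q+1)/\delta$-Lipschitz for $\rho$.
\item The support of $\varphi_C$ lies within distance $O(q\delta)$ of $o_C$.
\end{enumerate}
At the bottom scale take the indicator functions of the single points. At the top scale take the constant $1$, with center $0$.

At any other scale, build a family from the points not yet in a cluster, as follows. Pick a remaining point as a center. Starting from $R=0$, increase $R$ in steps of $2\delta$ until the ball of radius $R+2\delta$ has at most twice as many remaining points as the ball of radius $R$. This takes fewer than $q$ steps. Make the remaining points of the smaller ball a cluster, remove the larger ball from the construction of this family, and continue. The clusters of the family are more than $2\delta$ apart and contain at least half of the points. Hence $q$ families cover $[d]_0$.

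Put $\psi_C(i)=(1-\rho(i,C)/\delta)^+$ and $\varphi_C=\psi_C/\sum_{C'}\psi_{C'}$. Within a family the $\psi_C$ have disjoint supports, so their sum equals their maximum and is $1/\delta$-Lipschitz. The denominator is therefore $q/\delta$-Lipschitz, and it is at least $1$. The three properties follow.

For a cluster $C$ of scale $\delta<n$ and a cluster $C'$ of scale $2\delta$ whose supports meet, define
\[
v^{C,C'}=\frac{\delta\,\varphi_C\varphi_{C'}}{2(q+1)},\qquad
\xi_{C,C'}=\frac{2(q+1)}{\delta}\,(e_{o_C}-e_{o_{C'}}).
\]
For a fixed $\delta$,
\[
\sum_{C,C'}v_i^{C,C'}\xi_{C,C'}=\sum_C\varphi_C(i)e_{o_C}-\sum_{C'}\varphi_{C'}(i)e_{o_{C'}}.
\]
The sum over all scales telescopes to $e_i-e_0=e_i$. Thus
\begin{equation}\label{eq:decomp}
g=\sum_{C,C'}\Bigl(\sum_{i\in[d]_0}g_iv_i^{C,C'}\Bigr)\xi_{C,C'}.
\end{equation}
Each $v^{C,C'}$ is $1$-Lipschitz with values in $[0,n]$. Group the pairs by their scale and their two families. There are $O(\lambda^3)$ groups, and the supports within a group are disjoint. By Lemma~\ref{lem:unroll}, the vector of coefficients in~\eqref{eq:decomp} is $\Lambda$-samplable with $\Lambda=O(dM\lambda^7)$. Draw a pair $(C,C')$ with weight $w$, and return $\hat g=w\,\xi_{C,C'}$.

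By~\eqref{eq:dikin} and the triangle inequality, $\|e_i-e_j\|_x^*\le\rho(i,j)/(d+1)$. Since the supports meet, $\rho(o_C,o_{C'})=O(q\delta)$. Hence $\|\xi_{C,C'}\|_x^*=O(\lambda^2/d)$ and $\|\hat g\|_x^*=O(M\lambda^9)$. Finally, $\|\xi_{C,C'}\|_1=O(\lambda)$ gives $\|\Ex[\hat g]-g\|_1=O(\zeta\Lambda\lambda)=O(M\lambda^8/(NT))$.\qed
\end{proof}

The estimator uses $\mathrm{poly}(d,\lambda)$ arithmetic operations, because the poset in Lemma~\ref{lem:unroll} need not be listed. An ideal is stored as an integer vector. The test functions are constant on the copies of a coordinate, so in each use of Lemma~\ref{lem:blocks} these copies meet at most one block. There are thus at most $d+1$ nonempty blocks. We order each $P_k$ and each $Q_k\setminus P_k$ by time. Every order that occurs is then a concatenation of $O(d)$ pieces sorted by time, and each piece contains an interval of copies of each coordinate. A prefix of given length is found by binary search on the time.

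\section{Upper Bound on Regret}

Algorithm~\ref{alg:main} keeps a point in the interior of $\Kb$, plays a random rounding of it, and updates it with the estimator of Theorem~\ref{thm:est}.

\begin{algorithm}[htb]
\caption{Online $\Ln$-convex minimization with few evaluations}\label{alg:main}
\begin{algorithmic}[1]
\Require a $\nu$-self-concordant barrier $\Phi$ of $\Kb$.
\State Let $x_1$ minimize $\Phi$, and let $\eta=\min\{1,\sqrt{\nu\ln T/T}\}/(4\Gamma)$.
\For{$t=1,\dots,T$}
\State Play $z_t=\lfloor x_t+\tau_t\one\rfloor$, with $\tau_t$ uniform on $[0,1)$.
\State Compute $\hat g_t$ by applying Theorem~\ref{thm:est} to $f_t$ and $x_t$.
\State Let $x_{t+1}$ minimize $\eta\sum_{s\le t}\langle\hat g_s,x\rangle+\Phi(x)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
On every bounded $\Ln$-convex set $\K$, Algorithm~\ref{alg:main} evaluates each cost function at $O(\log^2(dNT))$ points of $\K$, and
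\[
\Ex[R_T]=O\bigl(M\lambda^9\sqrt{\nu T\ln T}\bigr).
\]
With the barrier of~\cite{LS}, this is $\Ot(M\sqrt{dT})$.
\end{theorem}
\begin{proof}
If $\nu\ln T>T$, the claim follows from $R_T\le MT$. Otherwise, let $z^*$ be a best fixed decision and put $u=(1-1/T)z^*+x_1/T$. By convexity, $\sum_t\hat f_t(u)\le\sum_tf_t(z^*)+M$. Let $g_t$ be the chain subgradient of $\hat f_t$ at $x_t$. Given the earlier rounds, $f_t(z_t)$ has mean $\hat f_t(x_t)$. Since $\|x_t-u\|_\infty\le N$, the bias bound in Theorem~\ref{thm:est} gives
\[
\Ex[R_T]\le M+\Ex\Bigl[\sum_t\langle g_t,x_t-u\rangle\Bigr]
\le M+\Gamma+\Ex\Bigl[\sum_t\langle\hat g_t,x_t-u\rangle\Bigr].
\]
We have $\eta\|\hat g_t\|_{x_t}^*\le\eta\Gamma\le1/4$. By Lemma~\ref{lem:ftrl}, the last sum is at most
\[
2\eta T\Gamma^2+\frac{\nu\ln T}{\eta}\le5\Gamma\sqrt{\nu T\ln T}.
\]
The claim follows from $\Gamma=O(M\lambda^9)$.\qed
\end{proof}

The minimizations in Algorithm~\ref{alg:main} use no evaluations of the costs. It is enough to solve them to accuracy $1/T$ in the local norm, which Newton's method does in polynomial time. This changes the dual local norms by a factor of at most two and adds $O(\Gamma)$ to the regret. So the same bound holds with $\eta$ halved, and a round takes time polynomial in $d$, $\log N$ and $\log T$.

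\section{Lower Bound on Regret}

On boxes, for $T\ge d$, linear costs force regret $\Omega(M\sqrt{dT})$ even with unlimited evaluations~\cite{HK,YIMKY}. So the worst-case bound in Theorem~\ref{thm:main} is optimal up to logarithmic factors.

We show that the same rate is also forced on much smaller domains when evaluations are limited. Encode $y\in\{0,\dots,m-1\}^r$ by the bits $\one\{y_c\ge j\}$, for $c\in[r]$ and $j\in[m-1]$. This gives an $\Ln$-convex set $\K_{r,m}\subseteq\{0,1\}^d$ with $d=r(m-1)$. Its $\Ln$-convex functions are the submodular functions of $y$. The proof below applies the standard argument for prediction with limited advice~\cite{SBCA} to each coordinate.

\begin{theorem}\label{thm:lower}
Let $m\ge2$, $k\ge1$ and $T\ge r$. For every algorithm on $\K_{r,m}$ with at most $k$ evaluations per round, there are $\Ln$-convex costs of range at most $M$ such that
\[
\Ex[R_T]\ge\frac M{48}\min\bigl\{T,\sqrt{rmT/k}\bigr\}.
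\]
\end{theorem}
\begin{proof}
Assign $T'=\lfloor T/r\rfloor$ rounds to each coordinate, and let the remaining costs be zero. Put $\varepsilon=\frac16\min\{1,\sqrt{m/(kT')}\}$, and draw $y^*$ uniformly. In a round assigned to $c$, let $f_t(y)=M\xi_{t,y_c}$. Here the $\xi_{t,j}$ are independent bits, with mean $1/2-\varepsilon$ if $j=y_c^*$ and mean $1/2$ otherwise. A function of one coordinate is submodular.

Fix $c$ and the other coordinates of $y^*$. Let $\mathbb P_j$ be the law of the interaction when $y_c^*=j$, and let $\mathbb P$ be the law when all bits for $c$ are fair. Let $n_j$ be the expected number, under $\mathbb P$, of rounds assigned to $c$ in which $\xi_{t,j}$ is read. Then $\sum_jn_j\le kT'$, and the chain rule gives $\mathrm{KL}(\mathbb P\,\|\,\mathbb P_j)\le4\varepsilon^2n_j$.

By the inequalities of Pinsker and Jensen, the decision in any given round agrees with $y^*$ in coordinate $c$ with probability at most $1/m+\varepsilon\sqrt{2kT'/m}\le3/4$. The expected regret against $y^*$ is thus at least $rT'M\varepsilon/4$. Since $T'\ge T/(2r)$, some realization of the costs satisfies the claim.\qed
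\end{proof}

\section{Applications}\label{sec:app}

\subsection{Stochastic and Offline Minimization}

Suppose that we can draw independent $\Ln$-convex functions of range at most $M$ with mean $f$, and evaluate each of them at several points. This is the situation in a simulation with common random numbers. Offline minimization is the case in which every sample equals $f$.

\begin{corollary}\label{cor:stoch}
On every bounded $\Ln$-convex set, and for $0<\varepsilon\le M$, a random point $z\in\K$ with $\Ex[f(z)]\le\min f+\varepsilon$ can be found with $\Ot(dM^2/\varepsilon^2)$ feasible evaluations in total.
\end{corollary}
\begin{proof}
Run Algorithm~\ref{alg:main} on $T$ samples and return $z_t$ for a uniformly random $t$. Since $z_t$ is independent of the $t$-th sample, the expected error is at most $\Ex[R_T]/T$. Take $T=\Ot(dM^2/\varepsilon^2)$.\qed
\end{proof}

\subsection{Distributive Lattices and Continuous Submodular Functions}

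The ideals of a poset on $d$ elements form a full-dimensional $\Ln$-convex subset of $\{0,1\}^d$. On this set the two rounded midpoints are the join and the meet, so $\Ln$-convexity is submodularity. Thus Theorem~\ref{thm:main} and Corollary~\ref{cor:stoch} apply to every finite distributive lattice, given by its $d$ join-irreducible elements. For $r$ variables with $m$ ordered labels each, they give regret $\Ot(M\sqrt{rmT})$ and $\Ot(rmM^2/\varepsilon^2)$ evaluations.

Now let $f\colon[0,1]^r\to\mathbb R$ be submodular, not necessarily convex, and $L$-Lipschitz in the $l_\infty$-norm. Bach~\cite{Bach} showed that such a function can be approximately minimized in polynomial time. Axelrod et al.~\cite[Theorem~3]{ALS} reach error $\varepsilon$ with $\Ot(rL^6/\varepsilon^6)$ evaluations.

\begin{corollary}
For $0<\varepsilon\le L$, a point with expected error at most $\varepsilon$ can be found with $\Ot(rL^3/\varepsilon^3)$ evaluations of $f$.
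\end{corollary}
\begin{proof}
Restricting $f$ to a grid with $m=O(L/\varepsilon)$ values per coordinate raises its minimum by at most $\varepsilon/2$. The range is at most $L$. Apply Corollary~\ref{cor:stoch} on $\K_{r,m}$ with error $\varepsilon/2$.\qed
\end{proof}

\subsection{Shift Scheduling}

In the call center model of~\cite{KS}, considered online in~\cite{YIMKY}, the decision $y$ gives the numbers of operators in $d$ shifts, and the daily cost is multimodular. In the partial sums $z_i=y_1+\dots+y_i$, the cost is $\Ln$-convex. Bounds on the size of a shift, or on the total size of consecutive shifts, become difference constraints, so the domain is not a box.

Theorem~\ref{thm:main} applies to all such constraints. At the end of each day, the manager computes what polylogarithmically many other feasible schedules would have cost. The regret is then $\Ot(M\sqrt{dT})$, where $M$ is the range of the daily cost. The change of variables can multiply the width by $d$, but this affects only the logarithmic factors.

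\section{Conclusions}

On every bounded $\Ln$-convex set, polylogarithmically many feasible evaluations per round give the worst-case regret of full information, up to logarithmic factors. The proof estimates the chain subgradient in a norm determined by the slacks of the constraints.

We have not optimized the powers of the logarithm, which are large. The evaluations within a round are adaptive and are not charged to the regret, so our bound does not apply to the bandit setting. We do not know the optimal regret on general domains when all evaluations of a round must be chosen at once.

\end{document}
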